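# The Jitter Cost of Preserving Packet Order in Dampers with Inexact Headers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A damper removes jitter by holding each packet for a time written in its header. Because headers are inexact, existing dampers that do not identify flows have one of two defects. Those without a FIFO constraint swap packets that reached them in the right order. Those with a FIFO constraint can let all the upstream jitter through after a single upstream swap. We ask how little jitter is possible for a damper that never creates a swap. We find the exact worst-case answer for one block of network elements, when the damper sees only arrival times and headers, and header errors lie in an interval of width $V$. If the block consists of $k$ hidden FIFO paths and its jitter $J$ is large enough, the optimum is $(2k-1)V$, and $k$ FIFO queues attain it. If reordering is unrestricted and arrivals are at least $\tau$ apart, the optimum is about $JV/(V+\tau)$. A stateless damper pays this second price even behind a FIFO block. One additional header bit lets a damper with state achieve $7V$ under any reordering. The dampers with state extend to non-ideal clocks with small corrections. In an example with a non-FIFO switching fabric, the jitter bound falls from 251 µs to 1.55 µs.

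## I. Introduction

Applications of time-sensitive networks often need both low jitter and in-order delivery. Dampers [3]–[5] address the first need. Upstream elements record in a header how early a packet is with respect to their delay bounds, and the damper holds the packet for that long. This requires no per-flow state, which makes dampers attractive in large networks.

Mohammadpour and Le Boudec [1] showed that known dampers put the two needs in conflict. A damper without a FIFO constraint has a small residual jitter whatever happens upstream, but header and clock errors make it swap packets. A damper with a FIFO constraint swaps nothing. However, one non-FIFO element upstream increases its jitter bound by all the jitter accumulated up to that element.

The FIFO constraint asks for more than applications need, since it also preserves the order of packets that arrive wrongly ordered. We call a damper *order-safe* if it preserves the order of every two packets that reach it correctly ordered. Such a damper delivers in order every flow that was not already reordered, and it does not have to identify the flows. This raises the following question: *what is the smallest jitter of an order-safe damper?*

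With exact headers the answer is zero. We answer the question when header errors lie in an interval of width $V>0$ and the damper sees only arrival times and headers. The optimum is an explicit function of $V$, of the upstream jitter $J$, of the packet spacing, and of three measures of upstream reordering. One simple damper attains it without knowing the spacing or the reordering (Theorem 1). No damper does better, even if it knows all parameters and all future arrivals (Theorem 2).

Under bounded reordering, this replaces the penalty $J$ of [1] by a multiple of $V$ that does not depend on $J$. With no bound on reordering or spacing, the optimum equals $J$ for every $V>0$: an order-safe damper can then guarantee no jitter reduction at all.

We next study the resources needed. Behind $k$ FIFO paths, $k$ FIFO queues and $k$ registers give jitter $(2k-1)V$ (Theorem 3). We also find the exact optimum for stateless dampers, which is proportional to $J$ even behind a FIFO system (Theorem 4). One extra header bit gives jitter $7V$ under arbitrary reordering (Theorem 5). Finally, we bound the jitter of the three dampers with state under non-ideal clocks (Theorem 6), and show that clock jitter alone can force a jitter proportional to $J$ (Theorem 7).

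Section II reviews earlier work and Section III gives the model. Section IV determines the optimum. Sections V, VI and VII treat limited state, the extra bit and non-ideal clocks. Section VIII gives numerical values and Section IX concludes. The proofs are in the Appendix.

## II. Related Works

Dampers go back to Verma, Zhang and Ferrari [3], [4] and to Cruz [5]. Recent designs include constant-delay switching [6], a damper-based cyclic architecture [7], and the gLBF proposal at the IETF [8].

The closest work is [1], which uses the clock model of Thomas and Le Boudec [9]. Its Theorem 1 gives explicit lower and upper bounds on the delay through a block that ends in a damper without FIFO constraint, whether or not the block is FIFO. Its Theorem 3 shows that a re-sequencing damper, which releases packets in arrival order, has the same bounds behind a FIFO block. Its Theorem 5 shows that otherwise the jitter bound grows by the jitter up to the last non-FIFO element, and that one swapped pair attains this. These bounds are tight for those particular dampers. We know of no earlier lower bound for all dampers that preserve correct order.

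Order can also be protected by giving the device more information. FOPLEQ, described in [1], keeps a table with one entry per flow. Re-sequencing buffers [2] use sequence numbers. Our lower bounds do not apply to such devices.

Several of our ingredients come from other fields. Ajtai, Feldman, Hassidim and Nelson [10] study sorting when close values cannot be compared reliably. They observe that bubble sort accumulates error along a decreasing sequence of close values. Our lower bounds use such sequences, together with an indistinguishability argument of the kind used for clock synchronization [11]. In [10] a better algorithm avoids the accumulation, whereas here order-safety forces it on every algorithm. Non-transitive timestamp comparisons also arise in fair sequencing [12]. The queue assignment in Theorem 3 is a variant of patience sorting [13], and the use of a few FIFO queues in place of a priority queue is familiar from SP-PIFO [14]. The bit in Theorem 5 is the alternating mark used in network measurement [15], [16].

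## III. System Model

### A. Terminology

As in [1], a *block* is a sequence of network elements that ends in a damper. An *execution* is a finite sequence of packets, numbered in order of arrival at the damper. Lost packets are omitted. Packet $n$ enters the block at time $A_n$, reaches the damper at time $Q_n$ with header $H_n$, and is released at time $E_n\ge Q_n$. Packets with equal release times leave in order of arrival. The *jitter* of an execution is
$$\max_n(E_n-A_n)-\min_n(E_n-A_n).$$

The theoretical eligibility time is $\tilde E_n=Q_n+H_n$. We discard constant delays and assume that, for constants $0<V\le J\le D$,
$$0\le Q_n-A_n\le J, \tag{1}$$
$$A_n\le X_n\le A_n+V,\qquad\text{where } X_n=\tilde E_n-D. \tag{2}$$
Thus $D$ is the target delay and $X_n$ is the damper's estimate of $A_n$. We also assume $X_n\le Q_n$. The damper can enforce this by truncating headers at $D$, which preserves (2).

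A *damper* is any rule that computes the release times from the sequence $(Q_n,H_n)$. It is *stateless* if $E_n$ is a fixed function of $(Q_n,H_n)$.

A pair $m<n$ is *in order* if $A_m\le A_n$. Otherwise it is *inverted*, and $m$ has *overtaken* $n$. A damper is *order-safe* if $E_m\le E_n$ for every in-order pair. By (2),
$$m<n\text{ in order}\ \Longrightarrow\ X_m\le X_n+V. \tag{3}$$

### B. Assumptions on Spacing and Reordering

An execution is *admissible* if it also satisfies the following four conditions.

- **Spacing.** $Q_{n+j}-Q_n\ge\tau_j$, where the $\tau_j$ are finite and non-negative, $\tau_0=0$ and $\tau_{i+j}\ge\tau_i+\tau_j$. This is a packet-level arrival curve. A link with minimum transmission time $\tau$ gives $\tau_j=j\tau$.
- **Lanes.** The packets can be partitioned into at most $k$ *lanes*, none of which contains an inverted pair. Lanes model parallel FIFO paths, such as the planes of a fabric. The damper does not see them.
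- **Overtaking.** Each packet is overtaken by at most $r$ packets.
- **Late time offset.** $Q_n-Q_m\le\lambda$ for every inverted pair $m<n$.

The last two conditions bound the reordering metrics RBO (counted in packets) and RTO of [2]. A condition is dropped by setting $\tau_j=0$, or by setting $k$, $r$ or $\lambda$ to $\infty$. Order-safety and worst-case jitter refer to admissible executions.

### C. Assumptions on the Clocks

In Sections IV–VI the damper works in true time, and all inaccuracy is contained in $V$. This is exactly the model of [1] for one jitter-compensated system with delays in $[0,J]$, ideal clocks, and header error at most $V/2$ in absolute value. Since [1] allows ideal clocks, our lower bounds hold in its model, with $V$ the width of the header errors.

In Section VII, clocks are continuous increasing functions of true time. They have the stability bound $\rho$, timing-jitter bound $\eta$ and time-error bound $\omega$ of [1], [9], with $\omega=\infty$ if they are not synchronized. Let
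$$\kappa(x)=\min\{\rho x+\eta,\ x+2\omega\}.$$
The model states that a duration $x$ in true time measures at most $\kappa(x)$ on a local clock, and conversely.

## IV. Optimal Order-Safe Dampers

Define
$$j^*=\sup\{j\in\mathbb N:\ j\le 2k-2,\ j\le r,\ \tau_j\le\lambda\},$$
$$V^*=\max_{0\le j\le j^*}\ \min\{(j+1)V,\ J-\tau_j\}. \tag{4}$$
The maximum exists even if $j^*=\infty$, because the terms are non-increasing once $(j+1)V\ge J$.

Write $m\to n$ if $m<n$ and $X_m\le X_n+V$. The *threshold damper* releases packet $n$ at
$$E_n=\max\Big\{\tilde E_n,\ \max_{m\to n}E_m\Big\}. \tag{5}$$
A packet thus waits for every earlier packet, except those whose estimate proves that the pair is inverted. With an infinite threshold in place of $V$, (5) is the ideal re-sequencing damper of [1].

**Theorem 1.** *The threshold damper is order-safe. In every admissible execution,*
$$D\le E_n-A_n\le D+V^*\quad\text{for all }n.$$

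Appendix A gives the proof. A packet can be held back through a chain of arrows, each of which costs at most $V$. We show that a shortest such chain has at most $j^*$ arrows.

*Remark.* Packets already released do not affect (5), because $\tilde E_n\ge Q_n$. The damper therefore stores only two times per waiting packet. Along a path, the jitter bounds of the blocks add up, and a flow for which the elements of every block are FIFO is delivered in order.

**Theorem 2.** *Every order-safe damper has worst-case jitter at least $V^*$. This holds even if the damper knows all parameters and all future pairs $(Q_n,H_n)$, has to preserve order only within the hidden lanes, and has its jitter measured only within a lane.*

Appendix B gives the proof. The damper is shown a train of packets with slowly decreasing estimates. Any two neighbours might be in order, so it must keep the whole train in sequence. Yet the last packet may have entered long before the first.

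**Corollary 1.** *The smallest worst-case jitter of an order-safe damper is $V^*$. In particular:*

1. *If $j^*<\infty$ and $J\ge(j^*+1)V+\tau_{j^*}$, then $V^*=(j^*+1)V$. This is $(2k-1)V$ if only the lanes limit reordering, and $(r+1)V$ if only overtaking does.*
2. *If $k=r=\lambda=\infty$ and $\tau_j=j\tau$, then*
$$\frac{VJ}{V+\tau}\le V^*\le\frac{V(J+\tau)}{V+\tau}. \tag{6}$$
*For $\tau=0$ this gives $V^*=J$, however small $V>0$ is.*

Item 1 follows directly from (4). For the lower bound in (6), take $j=\lfloor J/(V+\tau)\rfloor$. For the upper bound, replace the minimum in (4) by the average of its two terms with weights $\tau$ and $V$.

*Remark.* By (6), under unrestricted reordering the header error must be small compared with the transmission time of one packet. Being small compared with $J$ is not enough. Faster links make the problem harder.

## V. Dampers with Limited State

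### A. Dampers Made of FIFO Queues

The threshold damper needs a sorted queue. When $k$ is finite, FIFO queues suffice, even though the lanes are hidden.

The *patience damper* has $k$ queues and $k$ registers $M_1,\dots,M_k$, initially $-\infty$. On arrival of packet $n$, it does the following.

1. Find the least index $\ell_n$ such that $X_n\ge M_{\ell_n}-V$.
2. Set $M_{\ell_n}\leftarrow\max\{M_{\ell_n},X_n\}$.
3. Append the packet to queue $\ell_n$, with release time
$$E_n=D+\min_{1\le\ell\le\ell_n}\{M_\ell+2(\ell-1)V\}. \tag{7}$$

**Theorem 3.** *In every execution with at most $k$ lanes, the index $\ell_n$ exists and release times are non-decreasing within each queue. The patience damper is order-safe, and*
$$D\le E_n-A_n\le D+(2k-1)V.$$

Appendix C gives the proof. By Corollary 1, this damper is optimal when only the lanes limit reordering and $J\ge(2k-1)V+\tau_{2k-2}$.

*Remark.* If $r=\lambda=\infty$, no damper with $q<k$ parallel FIFO queues has a jitter bound independent of $J$. For $J>\tau_q$, take $Q_i=\tau_i$ and $X_i=A_i=-i(J-\tau_q)/q$ for $i=0,\dots,q$. Two of these packets share a queue, so their delays differ by at least $(J-\tau_q)/q$.

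### B. Stateless Dampers

Let $\tau=\tau_1$ and, for $y\ge0$,
$$g(y)=\max_{j\in\mathbb N}\min\{jV,\ y-j\tau\}.$$

**Theorem 4.** *For all $k$, $r$ and $\lambda$, including the FIFO case $k=1$, the smallest worst-case jitter of a stateless order-safe damper is*
$$V^{\mathrm{sl}}=\max_{j\in\mathbb N}\min\{(j+1)V,\ J-j\tau\}.$$
*It is attained by holding packet $n$ for the time $D-y_n+g(y_n)$, where $y_n=\min\{D-H_n,\ J-V\}$.*

Appendix D gives the proof. The value $V^{\mathrm{sl}}$ lies between the bounds in (6). Behind a FIFO block, one register thus reduces the optimum from about $JV/(V+\tau)$ to $V$. The reordering exhibited in [1] for the RCSP and RGCQ dampers affects every stateless damper whose jitter is below $V^{\mathrm{sl}}$.

*Remark.* A simpler stateless rule comes within $V$ of the optimum: hold the packet for $\beta H_n$, where $\beta=\tau/(V+\tau)$. For an in-order pair with $s=Q_n-Q_m\ge\tau$, (3) gives $\beta(H_m-H_n)\le\beta(s+V)\le s$, so the rule is order-safe. The delay is $(1-\beta)(Q_n-A_n)+\beta(\tilde E_n-A_n)$, so the jitter is at most the right side of (6).

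## VI. Dampers with One Additional Header Bit

The lower bounds arise because headers do not reveal the order of packets that entered close together. One more bit, which carries no sequence number or flow identity, removes the dependence on $J$.

Partition time into consecutive *epochs* of the form $[c,c')$, with lengths between $4V$ and some $P$. The block entrance writes in packet $n$ the parity $b_n$ of the epoch that contains $A_n$. The damper does not know the epoch boundaries.

For $m<n$ let $Y=\max\{X_m,X_n\}$. Call the pair *certified* if $|X_m-X_n|\le V$, $b_m\ne b_n$, and some packet $w<n$ satisfies
$$Y+V\le X_w\le Y+2V\quad\text{and}\quad b_w=b_m.$$
The *one-bit damper* applies (5) after deleting the arrows of certified pairs.

**Theorem 5.** *With no restriction on spacing or reordering, the one-bit damper is order-safe and*
$$D\le E_n-A_n\le D+P+3V.$$
*With epochs of length $4V$, its jitter is at most $7V$.*

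Appendix E gives the proof. Different bits show that two packets lie on opposite sides of a boundary, but not which one entered later. A third packet $w$ decides this, and every long chain of arrows contains such a packet. We do not claim that the constant 7 is optimal.

## VII. Analysis with Non-ideal Clocks

Let $\tilde E_n\ge Q_n$ now be the true time at which the damper's clock shows the computed theoretical eligibility time. Theorem 1 of [1] provides $D$ and $V$ such that
$$A_n+D\le\tilde E_n\le A_n+D+V. \tag{8}$$

We run our dampers on the local clock. We take the local theoretical eligibility time as $X_n$, use $0$ in place of $D$, and use $\theta=\kappa(V)$ in place of $V$. For the one-bit damper, the entrance flips the bit with period $\kappa^2(4\theta)$ on its own clock. Powers of $\kappa$ denote iteration.

The computed release times may then be rounded, as in a calendar queue, by any non-decreasing map $R$ with $-\Delta^{\mathrm L}\le R(t)-t\le\Delta^{\mathrm U}$. A packet whose rounded time has already passed is released at once.

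**Theorem 6.** *Assume (8). The threshold, patience and one-bit dampers, run in this way, are order-safe. In true time,*
$$D-\kappa(\Delta^{\mathrm L})\le E_n-A_n\le D+\kappa(B+\Delta^{\mathrm U}),$$
*where $B$ equals, respectively, $(j^*+1)\theta$, $(2k-1)\theta$ and $3\theta+\kappa^4(4\theta)$. The first two bounds require $j^*<\infty$ and $k<\infty$, respectively.*

Appendix F gives the proof. These are upper bounds; we do not determine the exact optimum under the full clock model.

One might hope to escape (6) by computing headers exactly. The next theorem shows that timing jitter in one clock has the same effect as header errors.

**Theorem 7.** *Consider one element with delays in $[0,J]$ and spacing $\tau_j=j\tau$, $\tau>0$. It writes the exact header $H_n=\delta-(h(Q_n)-h(A_n))$, where $\delta$ is a constant and $h$ is an unknown clock allowed by the model. The damper's clock is ideal. Let $\eta'=\min\{\eta,2\omega\}$. The worst-case jitter is at least*
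$$\eta'\left\lfloor\frac{J}{\eta'+\tau}\right\rfloor$$
*for every order-safe damper if $k=r=\lambda=\infty$, and for every stateless order-safe damper even if the element is FIFO.*

Appendix G gives the proof.

*Example.* The TSN value is $\eta=2$ ns [1], and a minimum-size Ethernet frame occupies a 100 Gb/s link for $\tau=6.72$ ns. The bound is then about 23% of $J$, with or without gPTP synchronization.

## VIII. Numerical Evaluation

We use one block of Example 1 in [1]. It contains a FIFO queue with delay bound 250 µs, a link, and a fabric with delay bound 2 µs. Each of the two header updates has error at most 50 ns. The clocks are not synchronized, with $\rho=1+10^{-4}$ and $\eta=2$ ns. Release times are rounded down to multiples of 1 µs.

Condition (8) holds with $V=267$ ns. This covers 200 ns of header errors, 62.4 ns of clock errors and 4 ns of errors in the damper. We take $J=250$ µs.

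From the case study of [1] we take 147-byte packets on a 1 Gb/s link, which are at least 1.176 µs apart, and fabric delays between 0.5 and 2 µs. If this fabric is not FIFO, a packet can be overtaken by at most one packet from the same link. Hence $r=1$ for a damper that serves this link. The table also covers blocks with the same $J$ and $V$ but more reordering.

| Damper | Upstream reordering | Order-safe | Worst-case jitter (µs) |
|---|---|---|---|
| Without FIFO constraint [1] | any | no | ≤ 1.27 |
| Re-sequencing [1] | any | yes | ≤ 251.27 |
| Threshold | $r=1$ | yes | ≤ 1.55 |
| Patience, 2 queues | $k=2$ | yes | ≤ 1.82 |
| Patience, 4 queues | $k=4$ | yes | ≤ 2.89 |
| One-bit | any | yes | ≤ 2.90 |
| Any damper without the extra bit | any | yes | ≥ 36 |
| Any stateless damper | none | yes | ≥ 36 |

Rows 3–6 follow from Theorem 6. The last two rows follow from (6) with $\tau=1.176$ µs, counting only the 200 ns of header errors. At 10 Gb/s they rise to 157 µs. The bound in the second row is essentially reached with a single swap, so for $r=1$ the threshold damper gains a factor of about 160.

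## IX. Conclusion

We determined the smallest jitter of a damper that sees only arrival times and headers with bounded error, and that never creates reordering. Under bounded reordering, the large penalty of FIFO dampers can be avoided without per-flow state. Under unrestricted reordering, or without any state, a fixed fraction of the upstream jitter must remain. One alternating header bit lets a damper with state avoid this loss. The best constant achievable with one bit, and the exact optimum under the full clock model, remain open.

## References

[1] E. Mohammadpour and J.-Y. Le Boudec, "Analysis of dampers in time-sensitive networks with non-ideal clocks," arXiv:2109.02757.

[2] E. Mohammadpour and J.-Y. Le Boudec, "On packet reordering in time-sensitive networks," arXiv:2008.03075.

[3] D. Verma, H. Zhang and D. Ferrari, "Delay jitter control for real-time communication in a packet switching network," TriComm, 1991.

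[4] H. Zhang and D. Ferrari, "Rate-controlled static-priority queueing," IEEE INFOCOM, 1993.

[5] R. L. Cruz, "SCED+: Efficient management of quality of service guarantees," IEEE INFOCOM, 1998.

[6] A. Grigorjew et al., "Constant delay switching: Asynchronous traffic shaping with jitter control," IFIP Networking, 2022.

[7] M. Y. Naghmouchi, S. Ren, P. Medagliani, S. Martin and J. Leguay, "Scalable damper-based deterministic networking," arXiv:2209.12052.

[8] T. Eckert, A. Clemm, S. Bryant and S. Hommes, "Deterministic Networking (DetNet) data plane: guaranteed Latency Based Forwarding (gLBF)," draft-ietf-detnet-glbf-01, 2026.

[9] L. Thomas and J.-Y. Le Boudec, "On time synchronization issues in time-sensitive networks with regulators and nonideal clocks," arXiv:2002.04269.

[10] M. Ajtai, V. Feldman, A. Hassidim and J. Nelson, "Sorting and selection with imprecise comparisons," arXiv:1501.02911.

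[11] J. Lundelius and N. Lynch, "An upper and lower bound for clock synchronization," Information and Control, 1984.

[12] M. Haseeb et al., "Probabilistic fair ordering of events," arXiv:2602.09148.

[13] D. Aldous and P. Diaconis, "Longest increasing subsequences: From patience sorting to the Baik–Deift–Johansson theorem," Bull. Amer. Math. Soc., 1999.

[14] A. Gran Alcoz, A. Dietmüller and L. Vanbever, "SP-PIFO: Approximating push-in first-out behaviors using strict-priority queues," USENIX NSDI, 2020.

[15] G. Fioccola et al., "Alternate-marking method," RFC 9341, 2022.

[16] T. Mizrahi and Y. Moses, "The case for data plane timestamping in SDN," arXiv:1602.03342.

## Appendix: Proofs

### A. Proof of Theorem 1

By (3), every in-order pair is an arrow, so (5) is order-safe. Also $E_n\ge\tilde E_n\ge A_n+D$.

Fix $n$. By induction on (5), $E_n=D+X_{m_0}$ for some packet $m_0$ from which a path of arrows, possibly of length zero, leads to $n$. Among all paths
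$$m_0\to m_1\to\dots\to m_j\quad\text{with}\quad A_{m_j}\le A_n,$$
choose a shortest one. Then $A_{m_i}>A_n\ge A_{m_j}$ for every $i<j$. So $m_0,\dots,m_{j-1}$ have all overtaken $m_j$, which gives
$$j\le r\quad\text{and}\quad\tau_j\le Q_{m_j}-Q_{m_0}\le\lambda.$$

If two non-consecutive packets of the path were in order, (3) would give an arrow between them and hence a shorter path. Each lane therefore contains at most two packets of the path. The lane of $m_j$ contains only one, since $m_j$ is inverted with all the others. Thus $j+1\le2k-1$, and so $j\le j^*$.

Now $E_n-A_n-D\le X_{m_0}-A_{m_j}$. The arrows and (2) give
$$X_{m_0}-A_{m_j}\le X_{m_j}+jV-A_{m_j}\le(j+1)V. \tag{9}$$
The inequality $X_{m_0}\le Q_{m_0}$, the spacing and (1) give
$$X_{m_0}-A_{m_j}\le Q_{m_j}-\tau_j-A_{m_j}\le J-\tau_j.$$
Hence $E_n-A_n-D\le V^*$. ∎

### B. Proof of Theorem 2

Let $j$ attain the maximum in (4). Since $V\le V^*\le(j+1)V$, we can write $V^*=V+jz$ with $0\le z\le V$. Moreover $\tau_j+V^*\le J$.

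**The observation.** A *train at time $t$* consists of packets $i=0,\dots,j$ with
$$Q_i=t+\tau_i,\qquad X_i=t-iz.$$
These values fix the headers, and $X_i\le Q_i$. Show the damper two trains, at times $0$ and $J+\tau_j+\tau_{2j+1}$. The spacing condition holds within a train by superadditivity, and between the trains by the choice of the gap. This observation determines all release times. We now vary only the hidden entrance times and lanes.

**Executions that produce it.** Choose any $A_i\in[X_i-V,X_i]$. Then (2) holds. So does (1), because
$$0\le Q_i-A_i\le\tau_j+jz+V\le J.$$
The first train enters at times $\le0$ and the second at times $\ge0$, so inversions occur only within a train. A train has $j+1$ packets and arrives within a time $\tau_j$. As $j\le j^*$, the conditions on $r$ and $\lambda$ hold.

For the lane condition, split each train into groups, each of which is a single packet or two neighbours. For two neighbours $i,i+1$, set $A_i=A_{i+1}=X_{i+1}$. This is allowed because $z\le V$, and it puts the pair in order. Single packets are unconstrained. If each train has at most $k$ groups, we obtain at most $k$ lanes by matching the groups of one train with those of the other in any way.

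**Every train is released in sequence.** Fix $i<j$. Group $i$ with $i+1$, and pair up the packets on each side as far as possible. The number of groups is
$$1+\Big\lceil\frac i2\Big\rceil+\Big\lceil\frac{j-1-i}2\Big\rceil\le\frac{j+3}2\le k+\frac12,$$
hence at most $k$. Doing this in both trains gives an admissible execution in which $i$ and $i+1$ share a lane. So $E_i\le E_{i+1}$. As $i$ is arbitrary, $E_0\le E_j$ in each train.

**Two delays differ by $V^*$.** Let $u\le u'$ be the two values of $E_0-t$, one for each train.

- In the train with value $u$, make packet $0$ single, with $A_0=t$. Its delay is $u$.
- In the other train, make packet $j$ single, with $A_j=X_j-V=t-V^*$. Its delay is at least $u'+V^*$.

Pair up the remaining packets. Each train then has $1+\lceil j/2\rceil\le k$ groups. Put the two chosen packets in the same lane. The execution is admissible, and their delays differ by at least $V^*$. ∎

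Simultaneous entrances are not essential. For $z<V$ one may take $A_i=X_i-V<A_{i+1}$ in each pair, and the case $z=V$ follows as a limit.

### C. Proof of Theorem 3

Run the algorithm with unlimited registers. Let $p_n$ be the largest size of a set of pairwise inverted packets whose last member is $n$. Such packets lie in different lanes, so $p_n\le k$. If $m<n$ is inverted, then $p_n\ge p_m+1$.

**Number of queues.** We show by induction that $\ell_n\le p_n$. If $\ell_n>1$, then $M_{\ell_n-1}=X_m>X_n+V$ for some $m<n$ with $\ell_m=\ell_n-1$. By (3) this pair is inverted, so $p_n\ge p_m+1\ge\ell_n$. Thus only $k$ registers are used. Registers never decrease, so (7) is non-decreasing within each queue.

Just after step 2, we have $M_\ell\ge X_n$ for all $\ell\le\ell_n$, and $M_{\ell_n}\le X_n+V$. Hence
$$X_n\le E_n-D\le X_n+(2\ell_n-1)V. \tag{10}$$
With (2), this gives the lower delay bound.

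**Order-safety.** Let $m<n$ be in order, and consider the term with index $\ell\le\ell_n$ in the minimum that defines $E_n$. If $\ell\le\ell_m$, this term is at least the corresponding term for $m$, hence at least $E_m-D$. If $\ell>\ell_m$, then by (3) and (10) it is at least
$$X_n+2\ell_mV\ge X_m+(2\ell_m-1)V\ge E_m-D.$$
So $E_n\ge E_m$.

**Upper delay bound.** After step 2, $M_{\ell_n}=X_m$ for some $m\le n$ with $\ell_m=\ell_n$. If $A_m\le A_n$, then
$$E_n-D\le X_m+2(k-1)V\le A_n+(2k-1)V.$$
Otherwise the pair is inverted, and $k\ge p_n\ge p_m+1\ge\ell_n+1$. Then (10) gives
$$E_n-D\le A_n+2\ell_nV\le A_n+(2k-2)V.\qquad∎$$

### D. Proof of Theorem 4

**Lower bound.** Let $j$ attain $V^{\mathrm{sl}}$. Build the two trains of Appendix B with $i\tau$ in place of $\tau_i$ and $V^{\mathrm{sl}}$ in place of $V^*$. A stateless damper gives each of these packets the same release time in every execution that contains it.

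Two neighbours alone, with $A_i=A_{i+1}=X_{i+1}$, form an admissible execution without inversion. Hence $E_0\le E_j$ in each train. The two packets chosen at the end of Appendix B also form, alone, an admissible execution without inversion. Their delays differ by at least $V^{\mathrm{sl}}$.

**Upper bound.** We have $0\le y_n\le J-V$. Let
$$X'_n=Q_n-y_n=\max\{X_n,\ Q_n-J+V\}.$$
By (1), $X'_n$ satisfies (2), and hence (3). The rule releases packet $n$ at $E_n=D+X'_n+g(y_n)$. The function $g$ is non-negative and non-decreasing, so $E_n\ge Q_n$ and
$$0\le E_n-A_n-D\le V+g(J-V)=V^{\mathrm{sl}}.$$

If $j$ attains $g(y)$, then for every $y'\ge0$,
$$g(y')\ge\min\{(j+1)V,\ y'-(j+1)\tau\}\ge g(y)+\min\{V,\ y'-y-\tau\}.$$
For an in-order pair $m<n$, apply this with $y=y_m$ and $y'=y_n$:
$$E_n-E_m\ge\min\{X'_n-X'_m+V,\ \ Q_n-Q_m-\tau\}\ge0.\qquad∎$$

### E. Proof of Theorem 5

**Lemma 1.** *Let $m<n$ satisfy $|X_m-X_n|\le V$ and $b_m\ne b_n$, and let $Y=\max\{X_m,X_n\}$. If $X_w\in[Y+V,Y+2V]$, then the pair $m,n$ is inverted if and only if $b_w=b_m$.*

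*Proof.* By (2), $A_m,A_n\in[Y-2V,Y]$ and $A_w\in[Y,Y+2V]$. Epochs are half-open and have length at least $4V$, so $[Y-2V,Y+2V]$ meets at most two of them, and these are adjacent. Since $b_m\ne b_n$, one contains $A_m$ and the other contains $A_n$. Since $A_w\ge\max\{A_m,A_n\}$, the later one contains $A_w$. So $b_w=b_m$ exactly when $A_m$ lies in the later epoch, that is, when $A_m>A_n$. ∎

By the lemma, certified pairs are inverted. Every in-order pair therefore keeps its arrow, and the damper is order-safe. The lower delay bound holds because $E_n\ge\tilde E_n$.

Fix $n$, and let $c$ be the end of its epoch, so that $c-P\le A_n<c$. We have $E_n=D+X_{m_0}$, where a path of remaining arrows leads from $m_0$ to $n$. It suffices to show that $X_{m_0}<c+3V$. If $A_{m_0}<c$, this follows from (2).

Otherwise the path contains an arrow $m\to m'$ with $A_m\ge c>A_{m'}$. Then
$$X_m\le X_{m'}+V\quad\text{and}\quad X_{m'}\le A_{m'}+V<X_m+V,$$
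so $|X_m-X_{m'}|\le V$. By (2), $A_m-A_{m'}\le2V$. The two packets therefore lie in adjacent epochs, and their bits differ. Moreover,
$$Y=\max\{X_m,X_{m'}\}\le X_{m'}+V<c+2V.$$

Suppose that $X_{m_0}\ge Y+V$. Since $X_m\le Y$, there is a last packet $w$ before $m$ on the path with $X_w\ge Y+V$. Its successor has an estimate below $Y+V$, so $X_w<Y+2V$. The pair $m,m'$ is inverted, so Lemma 1 gives $b_w=b_m$. As $w<m'$, this pair is certified and its arrow was deleted, a contradiction. Hence $X_{m_0}<Y+V<c+3V$. ∎

### F. Proof of Theorem 6

Let $h$ be the damper's clock. Put $a_n=h(A_n+D)$, and recall that $X_n=h(\tilde E_n)$. By (8) and the clock model,
$$a_n\le X_n\le a_n+\theta.$$
Since $h$ is increasing, the sequences $(a_n)$ and $(A_n)$ have the same inverted pairs.

Map the epochs by $t\mapsto h(t+D)$. Their lengths undergo two conversions, from the entrance clock to true time and from true time to the damper's clock. Since $\kappa$ is increasing, the images have lengths in $[4\theta,\kappa^4(4\theta)]$.

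In Appendix A, the proof of $j\le j^*$ uses only (3), the inverted pairs and the true arrival times. The proofs of order-safety, of (9), and of Theorems 3 and 5 use only (2), the inverted pairs and the epoch lengths. All of them therefore apply with $(a_n,\theta,0)$ in place of $(A_n,V,D)$. So the computed local times respect every in-order pair and lie in $[a_n,a_n+B]$.

Applying the non-decreasing map $R$ preserves the order of in-order pairs. So does taking the maximum with $h(Q_n)$, which is non-decreasing in $n$. Since $h(Q_n)\le X_n$, the final local release time lies in $[a_n-\Delta^{\mathrm L},\ a_n+B+\Delta^{\mathrm U}]$. Converting its distance from $a_n$ to true time gives the result. ∎

### G. Proof of Theorem 7

Let $j=\lfloor J/(\eta'+\tau)\rfloor$. Start with an ideal clock and two trains far apart, each of the form
$$Q_i=t+i\tau,\qquad A_i=t-i\eta',\qquad i=0,\dots,j.$$
Packet $i$ has true and measured delay $i(\tau+\eta')\le J$.

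Fix a train and an index $i<j$. Replace the clock by one whose offset from true time is $-\eta'/2$ until $Q_i$, rises linearly to $\eta'/2$ at $Q_{i+1}$, and then stays constant. This clock satisfies the model, since it lengthens every duration by between $0$ and $\eta'$. Let each packet $l>i$ of this train enter $\eta'$ later.

These packets still enter no later than $t$, and their true delays stay in $[0,J]$. Each of them is in the element during all of $[Q_i,Q_{i+1}]$, so its measured delay is unchanged. The measured delays of the other packets are also unchanged. The damper thus has the same observation, but now $A_{i+1}=A_i$. Order-safety forces $E_i\le E_{i+1}$, and hence $E_0\le E_j$ in each train. For a stateless damper, the same conclusion follows from the FIFO execution that consists of packets $i$ and $i+1$ alone.

Return to the ideal clock. Take packet $0$ of the train with the smaller value of $E_0-t$, and packet $j$ of the other train. Their delays differ by at least $j\eta'$. These two packets alone form a FIFO execution, which covers the stateless case. ∎
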